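# Noisy Phase Retrieval from Well-Conditioned Diffraction Patterns Is Hard under the Randomized Exponential Time Hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper establishes a computational limit for phase retrieval by structured illumination. We construct families of $n^{o(1)}$ masks for the length-$n$ discrete Fourier transform whose diffraction patterns determine every complex signal, with a condition number bounded by an absolute constant. Exhaustive search thus recovers any object with an error proportional to the noise. Assuming the randomized exponential time hypothesis, we show that no polynomial-time algorithm does so for all such families. More strongly, for each $\delta>0$, no algorithm running in time $n^{(\log n)^{1-\delta}}$ can guarantee even a constant correlation with the object, under worst-case noise whose relative size tends to zero. The masks are specially designed, and the theorem does not cover noiseless data.

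## 1 Introduction

### 1.1 The phase retrieval problem

This paper concerns the cost of recovering an object from several of its diffraction patterns. Let $F$ be the unitary DFT on $\mathbb C^n$ and let $w_1,\dots,w_L\in\mathbb C^n$ be masks, acting by entrywise multiplication. We observe the moduli of the entries of
$$Ax=\big(F(w_1x),\dots,F(w_Lx)\big).$$
The intensities depend linearly on $xx^*$, and we write $|Ax|^2=\mathcal A(xx^*)$.

Candès, Eldar, Strohmer and Voroninski [1] proposed to recover $x$ by trace minimization followed by reweighting. Their Theorem 2.1 shows that the suitably normalized log-determinant objective behind the reweighting has the correct global minimizer whenever the measurements are one to one. They also observed in experiments that the error grows gently with the noise, and asked for which illuminations this can be proved. The best possible answer would be that some efficient method works whenever the patterns determine every object stably. We show that this fails under a standard complexity assumption.

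Call the masks *$\kappa$-conditioned* if
$$\kappa^{-1}\|X\|_*\le\|\mathcal A(X)\|_1\le\|X\|_*\qquad\text{for all Hermitian }X\text{ of rank at most }2,\tag{1.1}$$
where $\|\cdot\|_*$ is the trace norm. Put $\operatorname{dist}(x,x')=\min_{|\zeta|=1}\|x-\zeta x'\|$. Since $\|xx^*-x'x'^*\|_*\ge\operatorname{dist}(x,x')(\|x\|+\|x'\|)/\sqrt2$, Cauchy–Schwarz turns (1.1) into
$$\frac{\operatorname{dist}(x,x')}{\sqrt2\,\kappa}\le\big\||Ax|-|Ax'|\big\|\le\operatorname{dist}(x,x')\qquad\text{for all }x,x'\in\mathbb C^n.$$
Hence, if $\|b-|Ax_0|\|\le\eta$, every least-squares fit to $b$ lies within $2\sqrt2\,\kappa\eta$ of $x_0$.

### 1.2 Main approaches and known limits

Positive results concern particular ensembles. For Gaussian measurements, the analysis of PhaseLift in [2] combines an inequality like (1.1) with a dual certificate. For masks with suitable independent entries, PhaseLift recovers a fixed signal from polylogarithmically many patterns [3, 4]; see [5, 6] for recent improvements. Designed masks allow efficient recovery of all signals [7]. A separate literature studies conditioning apart from any algorithm [8, 9].

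Classical hardness results concern measurements that leave some signals undetermined: a single Fourier pattern [10], or $n+1$ real intensities [11]. For random measurement vectors, sum-of-squares relaxations are known to be unable to refute that all intensities equal one [12]. We know of no published hardness result for diffraction patterns that determine every signal.

### 1.3 A lower bound for all algorithms

The randomized exponential time hypothesis (rETH) asserts that, for some $s>0$, no bounded-error randomized algorithm decides 3-SAT on $k$ variables in time $O(2^{sk})$.

**Theorem 1.1.** *There is an absolute constant $\kappa$ with the following property. Assume rETH, and fix $1/2<\alpha<1$ and $1<\beta<2\alpha$. Then there is $c_0>0$ such that, with $\eta=\exp(-(\log n)^{c_0})$, no randomized algorithm performs the following task in time $\exp((\log n)^\beta)$.*

- *The input consists of $L\le\exp((\log n)^\alpha)$ masks, promised to be $\kappa$-conditioned, and data $b$ obeying $\|b-|Ax_0|\|\le\eta$ for an unknown unit vector $x_0$.*
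- *The output is a unit vector $\hat x$ obeying $|\langle\hat x,x_0\rangle|\ge\eta$ with probability at least $2/3$.*

*This holds even if all input numbers have $O(\log n)$ bits and $x_0$ is a positive multiple of a $0/1$ vector.*

The data thus fix the object to within $O(\eta)$, yet no efficient method can guarantee correlation $\eta$. This covers penalized likelihood, polynomially many reweighting steps, and any fixed level of a semidefinite hierarchy. Knowing that the object is real and nonnegative does not help.

The proof has two main components.

- *Predictable patterns.* The object encodes the solution of a Boolean formula. A mask reveals all $n$ frequencies at once, so the reduction must predict entire patterns without knowing the solution.
- *Stability for all signals.* The same masks must separate every pair of signals, including those that encode nothing.

### 1.4 Precedents

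That unique witnesses yield injective maps which are hard to invert goes back to Grollmann and Selman [13]. Quasi-polynomial lower bounds for finding rank-one structure appear in [14], and the hardness of estimating the $\ell_1$–$\ell_2$ distortion of a subspace is studied in [15]. We borrow Freivalds' test for matrix products [16], the use of progression-free sets in matrix multiplication [17], Kerdock chirps [18], and linearity testing [19].

## 2 Methodology

### 2.1 Conventions

Below, $c,C>0$ are absolute constants, $e(\theta)=e^{2\pi i\theta}$, and $a\cdot x=\sum_pa(p)x(p)$. The unmarked matrix norm is the Frobenius norm, which is equivalent to the trace norm at bounded rank. Gaussian variables are standard and complex. Random choices are uniform and independent unless stated otherwise.

For a random vector $a$, define the seminorm $\nu_a(X)=\mathbb E|a^TX\bar a|$. Call $a$ *isotropic* if $\mathbb Eaa^*=I$, and *spread* if $\mathbb E|a\cdot x|\ge c\|x\|$ for all $x$. We use three facts.

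**(F1)** If $a$ is isotropic, then $|\operatorname{Tr}X|\le\nu_a(X)\le\|X\|_*$.

**(F2)** If $a,a'$ are independent and spread, so is $a\otimes a'$. Indeed, $\mathbb E|a^TXa'|\ge c\,\mathbb E\|Xa'\|\ge c^2\|X\|$, by Jensen's inequality applied to the moduli of the entries of $Xa'$.

**(F3)** A vector-valued polynomial $Y$ of degree at most two in independent signs or Gaussians obeys $\mathbb E\|Y\|\ge c(\mathbb E\|Y\|^2)^{1/2}$, by hypercontractivity [20]. For a Gaussian vector $g$, one has $\mathbb E|g^TX\bar g|^2=|\operatorname{Tr}X|^2+\|X\|^2$.

Throughout, $q=2^r$ with $r\ge3$ odd. Characters of $\mathbb F_q$-vector spaces are additive characters, and take the values $\pm1$.

### 2.2 Hiding a subspace

Consider $\mathbb F_q$-spaces $G=G_1\times G_2$ with splittings $G_j=G_j'\oplus G_j''$. The group $\Gamma=(\mathbb F_q^*)^2$ acts by scaling $G'=G_1'\times G_2'$ and $G''=G_1''\times G_2''$ separately.

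**Proposition 2.1.** *Fix $\epsilon>0$ and let $N$ be large. Given a 3-CNF formula with $N$ clauses and exactly one satisfying assignment, one can construct in polynomial time such a space $G$, and polynomials of degree at most two with common zero set $Z\subset G$, with these properties.*

1. *$K=\dim G_1$ is odd and $\dim G\le N^{1/2+\epsilon}$.*
2. *Exactly one $\Gamma$-invariant graph $U$ of a linear map $G_1\to G_2$ lies in $Z$.*
3. *The assignment can be computed from a basis of $U$ in polynomial time.*

**Proof.** We first embed entrywise multiplication in the multiplication of small matrices. By Behrend's theorem [21], $\{1,\dots,M\}$ has a subset $B$ of size $M^{1-o(1)}$ with no three-term progression. Fix $M$ and $|B|$ to be powers of two with $3M\le D^{(1+\epsilon)/2}$, where $D=M|B|$. For an array $u$ indexed by $\{1,\dots,M\}\times B$, and with $E_{ij}$ the matrix units of order $3M$, set
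$$\iota(u)=\sum u_{i,j}E_{i,i+j},\qquad\iota'(u)=\sum u_{i,j}E_{i+j,i+2j},\qquad\pi(X)_{i,j}=X_{i,i+2j}.$$
In $B$, the equation $j_1+j_2=2j$ forces $j_1=j_2=j$. Hence $\pi(\iota(u)\iota'(u'))$ is the entrywise product $u\circ u'$. This identity passes to tensor powers.

Let $\ell$ be least with $D^\ell\ge3N$, and store an array $u$ of length $D^\ell$ as the matrix $\iota^{\otimes\ell}(u)$ of order $k=(3M)^\ell$. Any linear map acting on one tensor factor is a sum of $O_\epsilon(1)$ maps $X\mapsto C_1XC_2$. Therefore $O_\epsilon(\ell)$ matrix operations suffice to multiply stored arrays entrywise, to flip one bit of the index, or to check that a matrix is a stored array.

By Beneš' theorem [22], any permutation of $\{0,1\}^j$ is an efficiently computable product of $2j-1$ layers, each exchanging some pairs that differ in one fixed bit. A layer acts as $u\mapsto u+c_1\circ(u+\operatorname{flip}u)$ for a fixed $0/1$ array $c_1$. So any permutation of the entries costs $O_\epsilon(\ell^2)$ operations.

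Give each occurrence of a variable one entry of $u$. Require that $u\circ u=u$, that unused entries vanish, and that $u$ be fixed by a permutation cycling through the occurrences of each variable. Express all the clauses by one equation
$$(\Pi_1u+c_1)\circ(\Pi_2u+c_2)\circ(\Pi_3u+c_3)\circ c_4=0,$$
with fixed permutations $\Pi_j$ and $0/1$ arrays $c_j$. Naming the intermediate results gives $O_\epsilon(\ell^2)$ equations of the forms $X=C_1$, $X+Y=V$ and $XY=V$, in $O_\epsilon(\ell^2)$ unknown matrices. This system has exactly one solution.

Now let $G_1'$ have coordinates $(s,s_0)\in\mathbb F_q^k\times\mathbb F_q$, and let $G_1''$ have coordinates $s'\in\mathbb F_q^k$. For each unknown $X$, give $G_2'$ a vector coordinate $z_X\in\mathbb F_q^k$ and $G_2''$ a vector coordinate $z_X'\in\mathbb F_q^k$. Define $Z$ by $s'\cdot z_X=z_X'\cdot s$ for all $X$, together with
$$z_X=C_1s,\qquad z_X+z_Y=z_V,\qquad z_X'\cdot z_Y=s'\cdot z_V$$
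for the three kinds of equations.

On a $\Gamma$-invariant graph, $z_X$ depends only on $(s,s_0)$ and $z_X'$ only on $s'$. The first condition then says that $z_X=Xs$ and $z_X'=X^Ts'$ for some matrix $X$. The others say that these matrices solve the system. Finally, $K=2k+1$ and $\dim G=O_\epsilon(\ell^2k)$. ∎

### 2.3 Sign measurements

Put $f_0=|U|^{-1/2}1_U\in\mathbb R^G$. We want a spread random vector $\phi\in\mathbb R^G$, defined without knowing $U$, such that $\phi\cdot f_0$ is nearly always $\pm1$. Draw it by one of three rules, each with probability $1/3$. The $\varepsilon$'s are random signs.

**(T1)** Pick $s\in G_1$ and $\rho\in\{0,\sqrt2\}$. Put $\phi(s,z)=|G_1|^{1/2}\varepsilon_z$ if $(s,z)\in Z$, and $\rho|G_1|^{1/2}\varepsilon_z$ otherwise. All other rows vanish.

**(T2)** Pick a character $\psi$ of $G_2$. Put $\phi(s,z)=|G_1|^{-1/2}\psi(z)\sum_\chi\varepsilon_\chi\chi(s)$, summing over the characters of $G_1$.

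**(T3)** Identify $G$ with an extension field of $\mathbb F_q$. Pick $\lambda\in G$, a character $\chi$ of $G$, and $\zeta\in\{1,i\}$. Let $B_\lambda$ be the $0/1$ matrix of the form $\operatorname{Tr}_{G/\mathbb F_2}(\lambda pp')$ in a binary basis. Define the chirp $c_\lambda(p)=i^{p^TB_\lambda p}$, with the exponent computed in the integers. Put $\phi=\sqrt2\operatorname{Re}(\zeta c_\lambda\chi)$.

**Lemma 2.2.** *The vector $\phi$ is isotropic, and its law is invariant under multiplication by characters. It obeys $\mathbb E|\phi\cdot f|\ge\|f\|/6$ for real $f$, and $|\phi\cdot f_0|=1$ with probability at least $1-K/q$.*

**Proof.** Isotropy and invariance hold for each rule separately. Under (T3), set $Y=(c_\lambda\chi)\cdot f$. Since $c_\lambda(p+p')=c_\lambda(p)c_\lambda(p')(-1)^{\operatorname{Tr}(\lambda pp')}$,
$$\mathbb E|Y|^4=\sum_{p,j,k}f(p)f(p+j)f(p+k)f(p+j+k)\,\mathbb E(-1)^{\operatorname{Tr}(\lambda jk)}\le2\|f\|^4,$$
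because only terms with $jk=0$ survive. Under this rule, therefore, $\mathbb E(\phi\cdot f)^4\le4\|f\|^4$, and Hölder's inequality gives $\mathbb E|\phi\cdot f|\ge\|f\|/2$.

Because $U$ is the graph of a linear map, (T1) and (T2) always give $\phi\cdot f_0=\pm1$. For (T3), suppose that the form is nondegenerate on $U$. Expanding the square gives $|\sum_Uc_\lambda\chi|^2=2^{rK}$. A Gaussian integer with this norm is a unit times $(1+i)^{rK}$. As $rK$ is odd, its real and imaginary parts have equal modulus, so $\phi\cdot f_0=\pm1$.

It remains to bound the probability of degeneracy. For a basis $u_i$ of $U$, degeneracy means that
$$\det\big(\operatorname{Tr}_{G/\mathbb F_q}(\lambda u_iu_j)\big)=\det\big(R\operatorname{diag}(\lambda^{q^k})R^T\big)=0,\qquad R_{ik}=u_i^{q^k}.$$
The matrix $R$ has rank $K$, and the $\lambda^{q^k}$ are independent linear forms in the coordinates of $\lambda$. By Cauchy–Binet, the determinant is a nonzero polynomial of degree $K$ in those coordinates. By the Schwartz–Zippel bound, it vanishes with probability at most $K/q$. ∎

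### 2.4 Lifting

Set $H=G\times G$ and $\xi_0=f_0\otimes f_0$. Take independent copies $\phi_1,\dots,\phi_4$ of $\phi$. For $\sigma\in\{\pm1\}^2$, pick $\zeta_\sigma$ on the unit circle, and put
$$h_\sigma=\tfrac14(\phi_1+\sigma_1\phi_2)\otimes(\phi_3+\sigma_2\phi_4),\qquad a=\sum_\sigma\zeta_\sigma h_\sigma.$$
Note that
$$\phi_1\otimes\phi_3=\sum h_\sigma,\quad\phi_2\otimes\phi_3=\sum\sigma_1h_\sigma,\quad\phi_1\otimes\phi_4=\sum\sigma_2h_\sigma,\quad\phi_2\otimes\phi_4=\sum\sigma_1\sigma_2h_\sigma.\tag{2.1}$$
The vector $a$ is isotropic. Its law is invariant under multiplication by characters of $H$ and by unimodular scalars.

**Lemma 2.3.** *The vector $a$ is spread, $\mathbb E|a\cdot\xi||a\cdot\xi'|\ge c\|\xi\|\|\xi'\|$ for all $\xi,\xi'$, and $\mathbb E(|a\cdot\xi_0|-1)^2\le8K/q$.*

**Proof.** By compactness, $\mathbb E_\zeta|\zeta\cdot y|\ge c\|y\|$ and $\mathbb E_\zeta|\zeta\cdot y||\zeta\cdot y'|\ge c\|y\|\|y'\|$ on $\mathbb C^4$. Apply these to $y_\sigma=h_\sigma\cdot\xi$ and $y_\sigma'=h_\sigma\cdot\xi'$. By (2.1), $2\|y\|\ge|(\phi_1\otimes\phi_3)\cdot\xi|$ and $2\|y'\|\ge|(\phi_2\otimes\phi_4)\cdot\xi'|$. The right sides are independent, so (F2) gives the first two claims.

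If all four numbers $\phi_j\cdot f_0$ are signs, one $h_\sigma\cdot\xi_0$ is $\pm1$ and the others vanish. The complementary event has probability at most $4K/q$. Since $\mathbb E|a\cdot\xi_0|^2=1$, its contribution to this second moment equals its probability. The last claim follows. ∎

The group $\mathcal T=GL_2(\mathbb F_q)^2$ acts on $H=(G')^2\oplus(G'')^2$ by taking linear combinations within each pair. It fixes $\xi_0$, and it contains both $\Gamma\times\Gamma$ and the exchange of the two copies of $G$. It has no subgroup of index two, because $SL_2(\mathbb F_q)$ is perfect and $q-1$ is odd.

### 2.5 Structured illumination

The vector $a$ cannot tell $\xi_0$ from its modulations. To remove this ambiguity, we store $\xi_0$ twice, once along rows and once along columns. On $P=H\times H\times\mathbb F_2$, define the unit vector
$$y_0(p,p',0)=\frac{\xi_0(p)}{\sqrt{2|H|}},\qquad y_0(p,p',1)=\frac{\xi_0(p')}{\sqrt{2|H|}}.$$
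We call the last coordinate the *layer*. Draw $v\in\mathbb C^P$ by one of three rules, each with probability $1/3$. The $a$'s are independent copies of $a$, the $g$'s are Gaussian, and unspecified entries vanish.

**(M1)** Put $v(p,p',0)=\sqrt{2/|H|}\sum_\psi g_\psi a_\psi(p)\psi(p')$, summing over the characters of $H$. With probability $1/2$, place this value at $(p',p,1)$ instead.

**(M2)** Pick $\tau\in\mathcal T$ and $k,k'\in H$. For all $p$, put
$$v(p,\tau p+k,0)=\sqrt{|H|/2}\,(a+a')(p),\qquad v(p+k',\tau p,1)=\sqrt{|H|/2}\,(a-a')(p).$$

**(M3)** For all $p,k$, put $v(p,p+k,0)=g_ka(p)$ and $v(p+k,p,1)=g_k'a(p)$.

Each rule is isotropic. Let $\vartheta(p,p',j)=\chi(p)\psi(p')(\pm1)^j$ be a character of $P$, and put $\tilde\chi(p)=\chi(p)\psi(\tau p)$. Direct computation gives the following values of $(v\vartheta)\cdot y_0$.

- Under (M1), it is $g_\psi\,(a_\psi\chi)\cdot\xi_0$ for layer $0$, and $\pm g_\chi\,(a_\chi\psi)\cdot\xi_0$ for layer $1$.
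- Under (M2), it is $(a\tilde\chi)\cdot\xi_0$ or $(a'\tilde\chi)\cdot\xi_0$, up to sign. Which one occurs depends only on $\vartheta,k,k'$.
- Under (M3), it is $(a\chi\psi)\cdot\xi_0$ times $(2|H|)^{-1/2}\sum_k(g_k\psi(k)\pm g_k'\chi(k))$.

Each value is a copy of $a\cdot\xi_0$ times an independent factor with second moment one. The modulus $B(\vartheta)$ of that factor can be computed without knowing $U$. Lemma 2.3 gives
$$\mathbb E\big(|(v\vartheta)\cdot y_0|-B(\vartheta)\big)^2\le8K/q.\tag{2.2}$$

We finally pass to the ordinary DFT. Identify $P$ with $\mathbb F_2^d$, where $d=4r\dim G+1$. Let $n$ be a multiple of $n_0=q^d$, and write each pixel $0\le t<n$ as
$$t=\sum_{j=0}^{d-1}t_jq^j+n_0m,\qquad0\le t_j<q.$$
We call $m$ the *block* of $t$, and $\bar t=(t_j\bmod2)_j\in P$ its *parity*. With a Gaussian vector $g_m$ for each block, define
$$\gamma[t]=(2/q)^{d/2}\sum_{k\in\{0,\dots,q/2-1\}^d}g_m(k)\,e\Big(\sum_jk_jt_j/q\Big).$$
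Our random mask and our unit-norm object are
$$w[t]=v(\bar t)\,\gamma[t],\qquad x_0[t]=\sqrt{2^d/n}\;y_0(\bar t).\tag{2.3}$$
On each parity class, $\gamma$ is a unitary image of $g=(g_m)_m$.

The idea behind (2.3) is that $v(\bar t)y_0(\bar t)$ is periodic in each digit, like a crystal. The envelope $\gamma$ broadens its Bragg peaks until they fill frequency space with almost no overlap.

## 3 Theory

The construction raises two questions. Can the patterns of $x_0$ be predicted without knowing $U$? Do few masks determine every signal stably? The following results answer both. Write $e_\omega[t]=e(-\omega t/n)$.

**Theorem 3.1.** *From the random choices defining $w$, and without knowing $U$, one can compute numbers $b(\omega)$ obeying*
$$\frac1n\sum_{\omega=0}^{n-1}\mathbb E\big(|(we_\omega)\cdot x_0|-b(\omega)\big)^2\le C\big(K/q+d^2q^{-1/4}\big).$$

**Theorem 3.2.** *For every $\omega$ and every Hermitian $X$ of rank at most two, $\nu_{we_\omega}(X)\ge c\|X\|_*$.*

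**Theorem 3.3.** *Suppose $q\to\infty$ and $\log n\le q^{1/10}$. Take $L=n_0^7$ independent copies $w_l$ of $w$. With probability tending to one, the masks $w_l/\sqrt{2L}$ obey*
$$c\|X\|_*\le\|\mathcal A(X)\|_1\le\tfrac34\|X\|_*$$
*for all Hermitian $X$ of rank at most two.*

### 3.1 Proof of Theorem 3.1

Put $\theta_j=\omega q^j/n\bmod1$. For $i\in\{0,1\}$, define unit vectors $u_i(\theta)\in\mathbb C^{q/2}$ by
$$u_i(\theta)_k=\frac2q\sum_{0\le t<q,\ t\equiv i\ (2)}e\big((k/q-\theta)t\big).$$
Summing over parity classes gives
$$(we_\omega)\cdot x_0=\sum_{p\in P}v(p)y_0(p)\gamma_p,\qquad\gamma_p=g^\omega\cdot\bigotimes_ju_{p_j}(\theta_j),$$
where $g^\omega=\sqrt{n_0/n}\sum_me(-\omega n_0m/n)g_m$ is a Gaussian vector.

Let $\delta=q^{-1/4}$. If $\theta\in[\delta,\frac12-\delta]$, the geometric sum formula bounds each entry of $u_0-u_1$ by $1/(q\delta)$. If $\theta\in[\frac12+\delta,1-\delta]$, the same bound holds for $u_0+u_1$. As $\omega$ varies, $\theta_j$ is uniform on a grid of spacing at most $1/q$, so it misses both intervals with frequency $O(\delta)$. With $\sigma_j=1$ for $\theta_j<1/2$ and $\sigma_j=-1$ otherwise, we obtain
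$$\frac1n\sum_\omega\|u_1(\theta_j)-\sigma_ju_0(\theta_j)\|^2\le Cq^{-1/4}.$$

Define the character $\vartheta(p)=\prod_j\sigma_j^{p_j}$. Isotropy of $v$ and telescoping of the tensor product give
$$\mathbb E\big|(we_\omega)\cdot x_0-\gamma_0\,(v\vartheta)\cdot y_0\big|^2=\sum_py_0(p)^2\,\mathbb E|\gamma_p-\vartheta(p)\gamma_0|^2\le d\sum_j\|u_1(\theta_j)-\sigma_ju_0(\theta_j)\|^2.$$
Take $b(\omega)=|\gamma_0|B(\vartheta)$. Since $\gamma_0$ is independent of $v$, (2.2) finishes the proof. ∎

### 3.2 Proof of Theorem 3.2

We obtain the absolute constant by contradiction. Limits in this subsection are taken along an arbitrary sequence of constructions, in which the formula and all parameters may vary. We pass to subsequences freely, and write $X\approx Y$ when $\|X-Y\|\to0$.

**Lemma 3.4.** *If $f\in\mathbb R^G$ is $\Gamma$-invariant and $\mathbb E|(\phi\cdot f)^2-1|\to0$, then $f\approx\pm f_0$.*

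**Proof.** For a real vector $y$, let $\Delta=\mathbb E|(\varepsilon\cdot y)^2-1|$. Then $|\|y\|^2-1|\le\Delta$, and (F3) gives
$$\|y\|^2-\|y\|_\infty^2\le\Big(\sum_{j\ne k}y_j^2y_k^2\Big)^{1/2}\le C\Delta.$$
So the squared distance from $y$ to some signed coordinate vector is at most $C\Delta$.

Apply this to (T1) with $\rho=0$. We find that $f1_Z\approx f_1$, where
$$f_1(s,z)=|G_1|^{-1/2}\sigma(s)\,1\{z=T(s)\}\tag{3.1}$$
for some maps $T:G_1\to G_2$ and $\sigma:G_1\to\{\pm1\}$. Isotropy gives $\|f\|\to1$, so $f\approx f_1$ as well.

Next apply it to (T2). The map $f\mapsto\hat f(\chi,\psi)=|G_1|^{-1/2}f\cdot(\chi\otimes\psi)$ obeys $\mathbb E_\psi\sum_\chi\hat f^2=\|f\|^2$. It follows that $\mathbb E_\psi\max_\chi|\hat f_1(\chi,\psi)|\to1$. Hence
$$1-o(1)\le\mathbb E_\psi\sum_\chi\hat f_1^4=\mathbb E_{s_1+s_2+s_3+s_4=0}\Big[\prod_j\sigma(s_j)\;1\Big\{\sum_jT(s_j)=0\Big\}\Big].$$
The linearity test [19] states that a map between finite abelian groups which is additive on all but $o(1)$ of the pairs agrees with a homomorphism at all but $o(1)$ of the points. Fix a good $s_4$ and apply it to
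$$s\mapsto\big(T(s+s_4)+T(s_4),\ \sigma(s+s_4)\sigma(s_4)\big).$$
We may thus assume that $(T,\sigma)$ is affine over $\mathbb F_2$.

Distinct affine maps differ at half of the points or more, so their vectors (3.1) are at distance at least one. The group $\Gamma$ permutes these vectors and fixes $f$. Eventually, then, it fixes $f_1$. This gives $T(\lambda s)=\lambda T(s)$ and $\sigma(\lambda s)=\sigma(s)$ for all $\lambda\in\mathbb F_q^*$. So $T$ is $\mathbb F_q$-linear, $\sigma$ is constant, and the graph of $T$ is $\Gamma$-invariant.

All but $o(1)$ of this graph lies in $Z$. A nonzero polynomial of degree at most two vanishes on a fraction at most $2/q\le1/4$ of the points. Hence the whole graph lies in $Z$, and it equals $U$. ∎

Lifting turns this uniqueness at one data vector into a statement about all approximately invariant matrices of rank two. Write $X^\tau(p,p')=X(\tau p,\tau p')$.

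**Lemma 3.5.** *Let $X$ be Hermitian on $\mathbb C^H$, with rank at most two and bounded norm. If $\nu_a(X)\to0$ and $\max_{\tau\in\mathcal T}\|X^\tau-X\|\to0$, then $X\approx0$.*

**Proof.** Suppose not. By (F1), $\operatorname{Tr}X\to0$, so we may assume that the nonzero eigenvalues are $1$ and $-1$. By (F1) again, we may replace $X$ by any rank-two Hermitian $X'\approx X$. We shall produce two different vectors satisfying the hypothesis of Lemma 3.4.

*Step 1: linear consequences.* For $\sigma\ne\sigma'$, extracting the coefficient of $\zeta_\sigma\bar\zeta_{\sigma'}$ gives $\mathbb E|h_\sigma^TXh_{\sigma'}|\le\nu_a(X)$. Write $X[ik,jl]=(\phi_i\otimes\phi_k)^TX(\phi_j\otimes\phi_l)$. When the following expressions are expanded by (2.1), the terms with $\sigma=\sigma'$ drop out. Hence
$$\mathbb E|\operatorname{Im}X[13,24]|\to0,\qquad\mathbb E|X[13,24]-X[14,23]|\to0,\qquad\mathbb E|X[13,14]-X[23,24]|\to0.\tag{3.2}$$
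By (F2), the first limit gives $\operatorname{Im}X\approx0$. The second says that $X$, as a tensor with four indices in $G$, is approximately unchanged by exchanging its second and fourth indices.

We may therefore take $X$ real. Each $\tau$ approximately preserves each of its two unit eigenvectors up to sign, uniformly in $\tau$. Eventually each sign is a homomorphism $\mathcal T\to\{\pm1\}$, and so is trivial. After averaging over $\mathcal T$ and orthonormalizing, both eigenvectors are invariant. Taking their normalized sum and difference gives
$$X=Q\otimes R+R\otimes Q.$$
Here $Q,R$ are orthonormal real symmetric matrices, supported on the space of $\Gamma$-invariant functions on $G$.

*Step 2: reduction to a plane.* Contract the approximate symmetry
$$Q_{ik}R_{jl}+R_{ik}Q_{jl}\approx Q_{il}R_{jk}+R_{il}Q_{jk}$$
with $Q_{jl}$, and then with $R_{jl}$. This gives
$$R\approx Q^2R+RQ^2,\qquad Q\approx R^2Q+QR^2.\tag{3.3}$$
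Let $Q$ have eigenvalues $|\lambda_1|\ge|\lambda_2|\ge\cdots$ and eigenvectors $u_j$ in that space. We claim that $Q$ and $R$ are approximately supported on a common plane $E$ in it.

Suppose that $\lambda_2$ stays away from zero. The first relation in (3.3) reads $\sum R_{jk}^2(1-\lambda_j^2-\lambda_k^2)^2\to0$. When $\max(j,k)\ge3$, we have $1-\lambda_j^2-\lambda_k^2\ge\lambda_2^2$. So $R$ is approximately supported on $E=\operatorname{span}(u_1,u_2)$. Compressing the second relation to $E^\perp$ gives the same for $Q$.

Suppose instead that $\lambda_2\to0$. With $z=Ru_1$, we have $R\approx\lambda_1^2(u_1z^T+zu_1^T)$. Pairing with $R$ and with $Q$ gives $2\lambda_1^2\|z\|^2\to1$ and $\lambda_1^3\,u_1\cdot z\to0$. As $\|z\|\le1$, this forces $u_1\cdot z\to0$. Since $1\ge2\|z\|^2-(u_1\cdot z)^2$, it follows that $\lambda_1^2\to1$. So $E=\operatorname{span}(u_1,z)$ works.

After compressing and orthonormalizing, we may assume that $Q,R$ are supported on $E$.

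*Step 3: two solutions.* Let $\Pi$ project onto $E$. The symmetry from Step 1 shows that $X[13,14]=X[13,41]$ differs from $X[11,43]$ by at most $o(1)\|\Pi\phi_1\|^2\|\Pi\phi_3\|\|\Pi\phi_4\|$. This has mean $o(1)$, because $\mathbb E\|\Pi\phi\|^2=2$. The third limit in (3.2) thus becomes
$$\mathbb E\Big|\phi_3^T\big[(\phi_1^TQ\phi_1-\phi_2^TQ\phi_2)R+(\phi_1^TR\phi_1-\phi_2^TR\phi_2)Q\big]\phi_4\Big|\to0.$$
Apply (F2) to $\phi_3,\phi_4$ and Jensen's inequality to $\phi_2$. We get $\mathbb E|\phi^TS\phi-\operatorname{Tr}S|\to0$, uniformly over unit $S\in\operatorname{span}(Q,R)$.

This span contains a traceless unit matrix, which can be written $(ff'^T+f'f^T)/\sqrt2$ for an orthonormal basis $f,f'$ of $E$. A unit matrix in the span orthogonal to it has the form $\mu_1ff^T+\mu_2f'f'^T$, with $\mu_1^2+\mu_2^2=1$. Put $Y=\phi\cdot f$, $Y'=\phi\cdot f'$ and $\mu=\mu_1+\mu_2$. Then
$$\mathbb E|YY'|\to0,\qquad\mathbb E|\mu_1Y^2+\mu_2Y'^2-\mu|\to0.\tag{3.4}$$
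By Lemma 2.2 and the Paley–Zygmund and Chebyshev inequalities, $1/12\le|Y|\le18$ with probability at least $1/144-1/324$. By (3.4), some outcome in this event has $Y'=o(1)$ and $\mu_1Y^2=\mu+o(1)$. The same holds with the roles exchanged. Since $\mu_1^2+\mu_2^2=1$, we conclude that $|\mu|\ge c$ and $c\le\mu_j/\mu\le C$ for $j=1,2$.

By (3.4), both vectors $f_\pm=\sqrt{\mu_1/\mu}\,f\pm\sqrt{\mu_2/\mu}\,f'$ satisfy the hypothesis of Lemma 3.4. Yet $\|f_+\pm f_-\|\ge c$ for both signs, a contradiction. ∎

The two layers now remove the invariance assumption.

**Lemma 3.6.** *For every Hermitian $X$ on $\mathbb C^P$ of rank at most two, $\nu_v(X)\ge c\|X\|_*$.*

**Proof.** Otherwise, by (F1), there is a sequence with nonzero eigenvalues $1,-1$ and $\nu_v(X)\to0$. Let $X_{00},X_{01},X_{10},X_{11}$ be the blocks of $X$ by layer.

*Rule (M1).* Split $X_{00}$ into blocks $X_{\psi\psi'}$ using the orthonormal character basis in $p'$. The measurement is $2\sum g_\psi\bar g_{\psi'}\,a_\psi^TX_{\psi\psi'}\bar a_{\psi'}$. By (F3) and Jensen's inequality, $\sum(\mathbb E|a_\psi^TX_{\psi\psi'}\bar a_{\psi'}|)^2\to0$. Hence, by (F2),
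$$\sum_{\psi\ne\psi'}\|X_{\psi\psi'}\|^2\to0,\qquad\sum_\psi\nu_a(X_{\psi\psi})^2\to0.$$
Every compression of $X$ has at most one positive and one negative eigenvalue. By the Hoffman–Wielandt inequality, the positive eigenvalues of $\bigoplus X_{\psi\psi}$ other than the largest tend to zero in $\ell_2$. Since $\sum(\operatorname{Tr}X_{\psi\psi})^2\to0$, all blocks but one are jointly negligible. Arguing likewise in layer $1$ gives
$$X_{00}\approx M_0\otimes\frac{\psi_0\psi_0^T}{|H|},\qquad X_{11}\approx\frac{\psi_1\psi_1^T}{|H|}\otimes M_1,\tag{3.5}$$
where the $\psi_j$ are characters, $M_j$ has rank at most two, and $\nu_a(M_j)\to0$.

*Rule (M2).* Let $Y$ be $|H|$ times the submatrix of $X$ on the selected points, with blocks $Y_{ij}$ indexed by $p\in H$. Rotating the phase of $a'$ isolates the term
$$\tfrac12a^T(Y_{00}-Y_{01}+Y_{10}-Y_{11})\overline{a'}$$
of the measurement. The matrix in parentheses has Hermitian part $Y_{00}-Y_{11}$, so (F2) gives $\mathbb E\|Y_{00}-Y_{11}\|\to0$.

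Each point is selected with probability $1/|H|$. By spectral decomposition, passing from $X_{jj}$ to $Y_{jj}$ therefore does not increase trace norms on average, and we may substitute (3.5). Let $\tilde M_0$ be $M_0$ conjugated by $\operatorname{diag}\psi_1$, and let $\tilde M_1$ be $M_1$ conjugated by $\operatorname{diag}\psi_0$. The result is
$$\mathbb E_\tau\|\tilde M_0-\tilde M_1^\tau\|\to0.$$
By the triangle inequality and translation invariance on $\mathcal T$, $\max_\tau\|\tilde M_0^\tau-\tilde M_0\|$ is at most twice this mean. Also $\nu_a(\tilde M_0)=\nu_a(M_0)$. Lemma 3.5 gives $M_0\approx0$, and then $M_1\approx0$.

*Rule (M3).* Only the off-diagonal blocks remain. Comparing eigenvalues gives $X_{01}\approx yy'^*$ with unit vectors $y,y'$. For the corresponding matrix, the measurement is $2\operatorname{Re}[(a\cdot\xi)\overline{(a\cdot\xi')}]$, where
$$\xi(p)=\sum_kg_k\,y(p,p+k),\qquad\xi'(p)=\sum_kg_k'\,y'(p+k,p).$$
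The overall phase of $g'$ is uniform. By Lemma 2.3 and (F3), the mean modulus of the measurement is at least $c\,\mathbb E\|\xi\|\,\mathbb E\|\xi'\|$, which is bounded away from zero. This is a contradiction. ∎

We can now prove the theorem. Modulating $X$ reduces it to the case $\omega=0$. We have $w^TX\bar w=v^TX^\gamma\bar v$, where
$$X^\gamma(p,p')=\sum_{\bar t=p,\ \bar s=p'}\gamma[t]\,X_{ts}\,\overline{\gamma[s]}$$
is Hermitian of rank at most two. On each parity class, $\gamma$ is a unitary image of $g$. So (F3) gives first $\mathbb E\|X^\gamma\|^2\ge\|X\|^2$, and then $\mathbb E\|X^\gamma\|\ge c\|X\|$. Apply Lemma 3.6 conditionally on $\gamma$. ∎

### 3.3 Proof of Theorem 3.3

Every fixed moment of $\|v\|$ is $2^{O(d)}=n_0^{o(1)}$. By Markov's and Chebyshev's inequalities, with probability tending to one,
$$\max_l\|v_l\|\le n_0,\qquad\max_p\Big|\frac1L\sum_l|v_l(p)|^2-1\Big|\le\frac14.\tag{3.6}$$
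Given such $v_l$, Bernstein's inequality puts $L^{-1}\sum_l|w_l[t]|^2$ in $[\frac12,\frac32]$ for all $t$, except with probability at most $2n\exp(-cL/n_0^4)=o(1)$. By Parseval, this proves the upper bound. It also proves the lower bound for semidefinite $X$.

It remains to treat $X=xx^*-x'x'^*$ with $\|X\|_*=1$ and $\|x\|,\|x'\|\le1$. By the upper bound, we may round the entries of $x,x'$ toward zero into $n^{-1}\mathbb Z[i]$, at cost $o(1)$. Put $\Phi(z)=\min(|z|,n_0)^2$ and
$$\Psi=\frac1{Ln}\sum_{l,\omega}\big|\Phi((w_le_\omega)\cdot x)-\Phi((w_le_\omega)\cdot x')\big|\le2\|\mathcal A(X)\|_1.$$
We have $|z|^2-\Phi(z)\le|z|^4/n_0^2$ and $\mathbb E|(we_\omega)\cdot x|^4\le2\mathbb E\|v\|^4$. So Theorem 3.2 gives $\mathbb E\Psi\ge c-o(1)$. We show that $\Psi-\mathbb E\Psi\to0$ uniformly, by revealing the heaviest blocks first.

Let $z_m\in\mathbb C^{2n_0}$ list the entries of $x$ and $x'$ in block $m$. Let $B_j$ consist of the $2^j-1$ blocks with largest $\|z_m\|$, or all blocks if there are fewer. Outside $B_j$ we have $\|z_m\|^2\le2^{1-j}$. Let $\Psi_j$ be the conditional mean of $\Psi$ given all the $v_l$ and the Gaussians of the blocks in $B_j$.

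Given $v_l$, the blocks outside $B_j$ contribute a circular Gaussian pair to each summand of $\Psi$. Its law depends on $x,x'$ only through the Gram matrix $\sum_{m\notin B_j}z_mz_m^*$. So the random variable $\Psi_{j+1}-\Psi_j$ is specified by the sets $B_j,B_{j+1}$, the entries in $B_{j+1}$, and one Gram matrix with bounded entries in $n^{-2}\mathbb Z[i]$. As $x,x'$ vary, there are at most
$$\exp(C\,2^jn_0^2\log n)\tag{3.7}$$
different such variables.

The function $\Phi$ is $2n_0$-Lipschitz, and $|\gamma[t]|\le\|g_m\|$ in block $m$. On the event (3.6), Cauchy–Schwarz and Parseval show that $\Psi$ is $Cn_0^2(2^jL)^{-1/2}$-Lipschitz in the Gaussians of $B_{j+1}\setminus B_j$. Conditionally on such $v_l$, Gaussian concentration gives
$$\mathbb P\big(|\Psi_{j+1}-\Psi_j|>(\log n)^{-2}\big)\le2\exp\big(-c\,2^jn_0^3/(\log n)^4\big).$$
The first increment $\Psi_0-\mathbb E\Psi$ is a centered average of $L$ independent variables in $[0,n_0^2]$, specified by one Gram matrix. Hoeffding's inequality gives it the same bound with $j=0$.

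Since $\log n\le n_0^{1/10}$, these tails dominate (3.7). With probability tending to one, all $O(\log n)$ increments are therefore at most $(\log n)^{-2}$, for all pairs at once. ∎

### 3.4 Proof of Theorem 1.1

We use two known reductions.

- If 3-SAT restricted to formulas with at most one solution has randomized algorithms with time $O(2^{sk})$ for every $s>0$, then so does 3-SAT [23].
- For every $s>0$, a 3-CNF in $k$ variables can be written, in time $2^{sk}\operatorname{poly}(k)$, as a disjunction of at most $2^{sk}$ 3-CNFs in the same variables, each with $O_s(k)$ clauses [24].

To contradict rETH, it thus suffices to find the solution of a uniquely satisfiable formula with $N$ clauses in time $2^{o(N)}$, with probability at least $1/2$.

Choose $\epsilon>0$ with $\beta(1+10\epsilon)<2\alpha$, and apply Proposition 2.1. Let $r$ be the least odd integer above $N^\epsilon$, and set
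$$\log_2n=\big\lceil N^{(1/2+5\epsilon)/\alpha}\big\rceil,\qquad c_0=\epsilon/2.$$
For large $N$ we have $\log_2n_0=rd\le N^{1/2+4\epsilon}$. Consequently $n_0$ divides $n$, and
$$L=n_0^7\le\exp((\log n)^\alpha),\qquad(\log n)^\beta=o(N),\qquad\eta\ge2q^{-1/20}.$$

Sample the masks of Theorem 3.3. As data, use the predictions of Theorem 3.1 divided by $\sqrt{2Ln}$. Then $\mathbb E\|b-|Ax_0|\|^2\le q^{-1/5}$, so the error is at most $q^{-1/20}$ with probability tending to one. All of this can be computed to accuracy $n^{-10}$ in time $n^{O(1)}$. The rounded instance satisfies both promises, with an absolute $\kappa$, with probability tending to one.

Suppose the algorithm returns $\hat x$ with $|\langle\hat x,x_0\rangle|\ge\eta$. Label a pixel of parity $(p,p',j)$ by the first $G$-component of $p$ if $j=0$, and of $p'$ if $j=1$. The vector $x_0$ is the normalized indicator of a set $\Omega$, on which the labels are uniformly distributed over $U$.

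For a proper subspace $U_1\subset U$, let $\Omega_1\subset\Omega$ be the pixels labelled in $U_1$. Since $|\Omega_1|\le|\Omega|/q$,
$$\|\hat x1_{\Omega\setminus\Omega_1}\|\ge\eta-q^{-1/2}\ge q^{-1/2}.$$
A pixel drawn with probability $|\hat x[t]|^2$ therefore has its label in $U\setminus U_1$ with probability at least $1/q$. Hence $K$ draws give a basis of $U$ with probability at least $q^{-K}\ge1/n$. Repeat this $10n$ times and test each resulting assignment.

The total time is $n^{O(1)}+\exp((\log n)^\beta)=2^{o(N)}$, and the success probability exceeds $1/2$ for large $N$. ∎

### 3.5 Extensions

We used three properties of the DFT: Parseval's identity, the product form of each frequency on a block, and the uniformity of each $\theta_j$ on a grid of spacing at most $1/q$. All three hold for the two-dimensional DFT when $n_0$ divides the row length and the blocks are segments of rows. Taking $\log_2n$ even, we obtain Theorem 1.1 for square images with $n$ pixels.

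## 4 Discussion

Under rETH, a bounded condition number does not make noisy phase retrieval from diffraction patterns tractable. A robustness guarantee for PhaseLift, for its reweighted form, or for any efficient successor must therefore use more about the masks than (1.1). Our masks are complex valued and encode a formula, so there is no conflict with the guarantees for masks with independent entries.

Several questions remain open. First, does the lower bound hold for exact data? Our noise comes from the degenerate chirps in Lemma 2.2 and from the overlap of peaks in Theorem 3.1, and we do not know how to remove either. Second, can the number of masks be reduced from $\exp((\log n)^\alpha)$, $\alpha>1/2$, to a power of $\log n$? Finally, we have not estimated $\kappa$. It would be interesting to find the smallest condition number at which hardness appears.

## References

1. E. J. Candès, Y. C. Eldar, T. Strohmer and V. Voroninski. Phase retrieval via matrix completion. *SIAM J. Imaging Sci.* 6, 2013. arXiv:1109.0573.
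2. E. J. Candès, T. Strohmer and V. Voroninski. PhaseLift: exact and stable signal recovery from magnitude measurements via convex programming. *Comm. Pure Appl. Math.* 66, 2013.
3. E. J. Candès, X. Li and M. Soltanolkotabi. Phase retrieval from coded diffraction patterns. *Appl. Comput. Harmon. Anal.* 39, 2015.
4. D. Gross, F. Krahmer and R. Kueng. Improved recovery guarantees for phase retrieval from coded diffraction patterns. arXiv:1402.6286.
5. G. Huang and S. Li. PhaseLift for coded diffraction patterns: optimal sampling rate. arXiv:2608.02450.
6. J.-F. Cai, Z. Jin, T. Wu and R. Xia. Stable recovery and benign overparameterized landscapes for phase retrieval from coded diffraction patterns. arXiv:2609.30825.
7. A. S. Bandeira, Y. Chen and D. G. Mixon. Phase retrieval from power spectra of masked signals. arXiv:1303.4458.
8. A. S. Bandeira, J. Cahill, D. G. Mixon and A. A. Nelson. Saving phase: injectivity and stability for phase retrieval. arXiv:1302.4618.
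9. Y. Xia, Z. Xu and Z. Xu. Stability in phase retrieval: characterizing condition numbers and the optimal vector set. arXiv:2404.07515.
10. H. Sahinoglou and S. Cabrera. On phase retrieval of finite-length sequences using the initial time sample. *IEEE Trans. Circuits Syst.* 38, 1991.
11. M. Fickus, D. G. Mixon, A. A. Nelson and Y. Wang. Phase retrieval from very few measurements. arXiv:1307.7176.
12. M. Ghosh, F. G. Jeronimo, C. Jones, A. Potechin and G. Rajendran. Sum-of-squares lower bounds for Sherrington–Kirkpatrick via planted affine planes. arXiv:2009.01874.
13. J. Grollmann and A. Selman. Complexity measures for public-key cryptosystems. *SIAM J. Comput.* 17, 1988.
14. A. Harrow and A. Montanaro. Testing product states, quantum Merlin–Arthur games and tensor optimization. *J. ACM* 60, 2013.
15. V. Bhattiprolu. Inapproximability of L1→L2 subspace distortion. arXiv:2611.22531.
16. R. Freivalds. Probabilistic machines can use less running time. *IFIP Congress*, 1977.
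17. D. Coppersmith and S. Winograd. Matrix multiplication via arithmetic progressions. *J. Symbolic Comput.* 9, 1990.
18. A. R. Calderbank, P. J. Cameron, W. M. Kantor and J. J. Seidel. $\mathbb Z_4$-Kerdock codes, orthogonal spreads, and extremal Euclidean line-sets. *Proc. London Math. Soc.* 75, 1997.
19. M. Blum, M. Luby and R. Rubinfeld. Self-testing/correcting with applications to numerical problems. *J. Comput. System Sci.* 47, 1993.
20. R. O'Donnell. *Analysis of Boolean Functions.* Cambridge University Press, 2014.
21. F. A. Behrend. On sets of integers which contain no three terms in arithmetical progression. *Proc. Natl. Acad. Sci. USA* 32, 1946.
22. V. E. Beneš. *Mathematical Theory of Connecting Networks and Telephone Traffic.* Academic Press, 1965.
23. C. Calabro, R. Impagliazzo, V. Kabanets and R. Paturi. The complexity of Unique $k$-SAT: an isolation lemma for $k$-CNFs. *J. Comput. System Sci.* 74, 2008.
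24. R. Impagliazzo, R. Paturi and F. Zane. Which problems have strongly exponential complexity? *J. Comput. System Sci.* 63, 2001.
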